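# When, and by How Much, Do Marginal Cost Taxes Pay for Themselves?

Claude

*Autonomous unpublished manuscript*

## Abstract

Marginal cost taxes make selfish traffic minimize total latency. If the revenue is not refunded, the users may nevertheless be worse off. Cole, Dodis, and Roughgarden showed that these taxes never lower the equilibrium *cost* (latency plus tax) of a single-commodity network whose latency functions have the form $A_eu^p+D_e$ with a common exponent $p$. They asked whether this holds under substantially weaker assumptions.

We answer this question for every *family* of latency functions. By a family we mean a set of differentiable latency functions $\ell$ with $u\ell(u)$ convex, not all constant, that is closed under rescaling and under adding nonnegative constants. Our results are the following.

- Their theorem extends to no other family. Every family other than $\{Au^p+D\}$ yields a single-commodity network in which marginal cost taxes make every user strictly better off.
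- For each family we find the exact number of vertices that such a network needs. For quadratic latency functions with nonnegative coefficients it is 14.
- For each family we give an exact formula for the supremum of the factor by which marginal cost taxes reduce the cost. It is the same for one commodity as for many. For polynomials of degree at most $p$ with nonnegative coefficients it is asymptotic to $(0.052\ldots)\,p/\ln p$.
- For each family with infinite price of anarchy, this factor approaches $\lfloor n/2\rfloor$ in $n$-vertex single-commodity networks where removing edges is useless. No taxes of any kind can achieve more.

# 1 Introduction

## Marginal Cost Taxes Without Refunds

In Wardrop's model of selfish routing [16], infinitesimal users choose shortest paths in a network whose delays grow with congestion. The resulting equilibrium generally wastes time. The classical remedy charges each user for the delay that it imposes on the others, and these *marginal cost taxes* induce a flow of minimum total latency [1].

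A user who never sees the revenue again will compare the time saved with the tax paid. Cole, Dodis, and Roughgarden [4] studied this comparison. They proved that with linear latency functions the savings never exceed the tax, and observed that the same holds for latency functions $A_eu^p+D_e$ with a common exponent. They also reported an example in which marginal cost taxes do help, but regarded it as contrived because it uses non-convex, step-like functions. They left open how far their negative result extends [4, Remark 3.4 and Question Q1].

It would be natural to guess that convexity is enough. The following example shows that it is not.

## An Example with Quadratic Latency Functions

Take a path $s=v_1,w_1,v_2,w_2,\dots,v_7,w_7=t$. Give each edge $(v_i,w_i)$ the latency function $u^2$ and each edge $(w_i,v_{i+1})$ the latency function $22u$. For $1\le i\le 6$, add two *bypasses*, $(s,v_{i+1})$ and $(w_{7-i},t)$, each with constant latency $9095\,i$. The traffic rate is 85.

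Without taxes, it is an equilibrium for everybody to use the long path. Indeed $85^2+22\cdot85=9095$, so every route has latency
$$6\cdot 9095+85^2=61795.$$

Now put 49 units of flow on each quadratic edge, 43 on each linear edge, and 6 on each bypass. With its marginal cost tax included, a quadratic edge costs $3\cdot49^2=7203$ and a linear edge costs $44\cdot43=1892$. These numbers again sum to 9095, so every route costs
$$6\cdot9095+7203=61773.$$
This flow is therefore the taxed equilibrium, and every user has gained.

The example raises three questions.

1. For which latency functions can this happen, and how large must the network be?
2. How large can the gain be?
3. Can marginal cost taxes be as powerful as arbitrary taxes, even where removing edges achieves nothing?

## Our Results

We consider *families*: sets of differentiable latency functions with $u\ell(u)$ convex, not all constant, that are closed under $\ell(u)\mapsto A\ell(Bu)+D$. The *benefit* of marginal cost taxes is the equilibrium cost without them divided by the equilibrium cost with them.

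- Each family has two parameters $a,b\in[0,1]$. Marginal cost taxes help in some single-commodity network with at most $n$ vertices if and only if $\lfloor n/2\rfloor(a-b)>1-b$ (Theorem 3.1). In particular, the example above has the fewest vertices possible.
- The only families for which they never help are $\{Au^p+D: A,D\ge0\}$, one for each real $p>0$ (Theorem 3.4). This is a converse to the result of [4].
- The supremum of the benefit is given by a formula involving just two functions of the family (Theorem 4.1). It is approached by two-commodity networks with three vertices, and also by large single-commodity networks. We evaluate it asymptotically for polynomials (Theorem 4.4).
- For every family with infinite price of anarchy, the benefit approaches $\lfloor n/2\rfloor$ in single-commodity networks with $n\ge4$ vertices that no edge removal improves (Theorem 5.2). This matches the upper bound of [4] for arbitrary taxes.

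| Family | Fewest vertices for which the taxes help | Supremum of the benefit |
|---|---|---|
| $Au^p+D$, with $p$ fixed | they never help [4] | $1$ |
| Degree at most 2 | 14 | $\approx1.002$ |
| Degree at most 3 | 8 | $\approx1.007$ |
| Degree at most 4 | 6 | $\approx1.014$ |
| Degree at most $p$, as $p\to\infty$ | 4 | $\sim(0.052\ldots)\,p/\ln p$ |
| Infinite price of anarchy | 4 | $\lfloor n/2\rfloor$ on $n$ vertices |

Table 1: Results for single-commodity networks. Polynomials have nonnegative coefficients. The entries marked $\approx$ are numerical evaluations of the exact formula.

## Related Work

The closest work is [4], whose statements we cite by their numbers in the October 2003 version. Besides the results already described, it shows that arbitrary taxes reduce the cost of an $n$-vertex single-commodity network by a factor of at most $\lfloor n/2\rfloor$. It also shows that specially chosen taxes beat edge removal by this factor for certain step-like latency functions. Both results build on Roughgarden's study of Braess's Paradox [15], and we use his graphs in Section 5.

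In economics, Weitzman [17] proved a related negative result: the users of common property are at least as well off under free access as under efficient private ownership. Karakostas and Kolliopoulos [11] bounded how much the cost under latency-minimizing taxes can exceed the minimum total latency. Christodoulou, Mehlhorn, and Pyrga [3] studied demand-independent increases of the latency functions that count toward the cost. Lawphongpanich and Yin [12] designed tolls that leave no user worse off, and Hall [10] obtained such tolls in a dynamic model. Brown and Marden [2] asked when taxes on heterogeneous users can increase the total latency. To our knowledge, no earlier work determines when, or by how much, marginal cost taxes lower the cost in Wardrop's model.

Several of our tools have precedents. Summing an edge-by-edge bound against a variational inequality is the standard way to bound the price of anarchy [5, 14]; we use the inequalities of two equilibria at once. Cut arguments that compare two equilibria appear in [13, 15]. The triangle of Section 4.2 is the graph underlying Fisk's paradox [9]. Lemma 3.3 is a special case of a theorem of Deny [8], and we include a proof.

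## Organization

Section 2 gives the definitions. Section 3 determines when marginal cost taxes can help, and Section 4 determines by how much. Section 5 compares them with arbitrary taxes and with edge removal. Section 6 lists open questions.

# 2 Preliminaries

## 2.1 The Model

An *instance* consists of a directed graph, possibly with parallel edges, a latency function $\ell_e$ for each edge, and finitely many commodities. Each commodity has a source, a sink, and a positive traffic rate. When there is only one commodity we call these $s$, $t$, and $r$. A feasible flow $f$ distributes the traffic of each commodity over simple paths from its source to its sink, and $f_e$ is the total flow on edge $e$. All graphs that we construct are acyclic, so we may specify a single-commodity flow in them by its edge values.

A *latency function* is a continuous, nondecreasing function $\ell:[0,\infty)\to[0,\infty)$. Throughout the paper we also require that $\ell$ be differentiable on $(0,\infty)$ and that $u\ell(u)$ be convex. The *marginal cost function* is
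$$\ell^*(u)=\ell(u)+u\ell'(u),\qquad \ell^*(0)=\ell(0).$$
As the derivative of a differentiable convex function, $\ell^*$ is continuous and nondecreasing. Moreover,
$$\ell^*\ge\ell\qquad\text{and}\qquad u\ell(u)=\int_0^u\ell^*. \tag{1}$$

**Definition 2.1** A *family* is a set $\mathcal L$ of latency functions, not all constant, such that $A\ell(Bu)+D$ belongs to $\mathcal L$ whenever $\ell\in\mathcal L$, $A,D\ge0$, and $B>0$.

These operations change the length, the capacity, and the fixed delay of a road. The marginal cost function of $A\ell(Bu)+D$ is $A\ell^*(Bu)+D$. Every family contains the nonnegative constants. We write $\mathcal L_p$ for the family of polynomials of degree at most $p$ with nonnegative coefficients.

## 2.2 Equilibria With and Without Taxes

A feasible flow $f$ is a *Nash flow* for $\ell$ if every commodity uses only shortest paths with respect to the lengths $\ell_e(f_e)$. The following facts are classical. They hold for all nonnegative, continuous, nondecreasing edge functions, and so apply to $\ell^*$ as well as to $\ell$.

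**Proposition 2.2** ([1, 7]; see also [5, 15])

(a) *Nash flows exist, and all of them have the same value of $\sum_e f_e\ell_e(f_e)$.*

(b) *A feasible flow $f$ is a Nash flow if and only if $\sum_e(h_e-f_e)\ell_e(f_e)\ge0$ for every feasible flow $h$.*

(c) *With one commodity, a feasible flow $f$ is a Nash flow if and only if there are vertex labels $d$ with $d(s)=0$ such that every edge $e=(v,w)$ satisfies $d(w)-d(v)\le\ell_e(f_e)$, with equality when $f_e>0$. In this case $\sum_ef_e\ell_e(f_e)=r\,d(t)$.*

An edge for which equality holds in (c) is *tight*.

**Proposition 2.3** ([1, 7]) *A feasible flow $g$ minimizes the total latency $\sum_e g_e\ell_e(g_e)$ if and only if it is a Nash flow for $\ell^*$.*

We write $f$ for a Nash flow and $g$ for a minimum-latency flow. The marginal cost taxes are $\tau_e=\ell_e^*(g_e)-\ell_e(g_e)$, and $g$ is a Nash flow for $\ell+\tau$. The equilibrium costs without and with these taxes are therefore
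$$C=\sum_ef_e\ell_e(f_e)\qquad\text{and}\qquad C^*=\sum_eg_e\ell^*_e(g_e).$$
Neither depends on the choice of $f$ or $g$.

The taxes *help* if $C^*<C$, and their *benefit* is $C/C^*$. If $C^*=0$, then $g$ is a Nash flow of zero latency, so $C=0$; we then define the benefit to be 1. With one commodity all users bear the same cost, so taxes that help make every user strictly better off.

## 2.3 Reliefs and Surcharges

When taxes reduce the flow on an edge, the cost of crossing that edge may fall or rise. We name the two possibilities, in units where the original flow and the change in cost are both 1.

**Definition 2.4** Fix a family $\mathcal L$.

- A *relief* is a pair $(\varphi,x)\in\mathcal L\times[0,1)$ with $\varphi^*(x)=\varphi(1)-1$.
- A *surcharge* is a pair $(\psi,y)\in\mathcal L\times[0,1)$ with $\psi^*(y)=\psi(1)+1$.

We call $x$ and $y$ the *loads*. Let $a=a(\mathcal L)$ be the supremum of the loads of reliefs, and let $b=b(\mathcal L)$ be the infimum of the loads of surcharges.

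**Lemma 2.5** *Let $\ell\in\mathcal L$, let $f,g\ge0$ be numbers, and put $\delta=\ell^*(g)-\ell(f)$.*

(a) *If $\delta<0$, then $g<f$, and $u\mapsto\ell(fu)/|\delta|$ is a relief with load $g/f$.*

(b) *If $\delta>0$ and $g<f$, then $u\mapsto\ell(fu)/\delta$ is a surcharge with load $g/f$.*

(c) *We have $0<a\le1$ and $0\le b<1$, and the loads of reliefs form the interval $[0,a)$.*

*Proof:* If $g\ge f$, then $\ell^*(g)\ge\ell(g)\ge\ell(f)$. The rest of (a) and (b) follows from the definitions.

For (c), rescale a nonconstant member of $\mathcal L$ to obtain a function $\ell$ with $\ell(0)<\ell(1)$. By (1), the continuous function $\ell^*$ has mean $\ell(1)$ on $[0,1]$, while $\ell^*(0)<\ell(1)$. It therefore takes values both below and above $\ell(1)$ in $(0,1)$. Hence $a>0$ and $b<1$.

Finally, let $(\varphi,x)$ be a relief. Then $\varphi^*(x')<\varphi(1)$ for all $x'\le x$ and for all $x'$ slightly larger than $x$. By (a), each such $x'$ is the load of a relief. ∎

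# 3 Which Latency Functions Allow the Taxes to Help?

We first find the exact network size at which marginal cost taxes start to help. We then identify the families for which no size suffices.

## 3.1 The Smallest Networks

**Theorem 3.1** *Let $\mathcal L$ be a family and $n\ge2$. Marginal cost taxes help in some single-commodity instance with at most $n$ vertices and latency functions in $\mathcal L$ if and only if*
$$\lfloor n/2\rfloor\,(a-b)>1-b. \tag{2}$$

*Proof:* Put $k=\lfloor n/2\rfloor$.

*Necessity.* Suppose that the taxes help. Let $d$ and $d^*$ be labels as in Proposition 2.2(c), for $f$ under $\ell$ and for $g$ under $\ell^*$ respectively. The set $S=\{v:d^*(v)\ge d(v)\}$ contains $s$ but not $t$.

If $e=(v,w)$ leaves $S$ and $g_e>0$, then
$$\ell_e^*(g_e)=d^*(w)-d^*(v)<d(w)-d(v)\le\ell_e(f_e),$$
so $g_e<af_e$ by Lemma 2.5. Thus $g_e\le af_e$ on every edge leaving $S$, and the inequality is strict on at least one of them.

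If $e=(v,w)$ enters $S$ and $f_e>0$, then
$$\ell_e(f_e)=d(w)-d(v)<d^*(w)-d^*(v)\le\ell_e^*(g_e).$$
Either $g_e\ge f_e$, or $g_e/f_e$ is the load of a surcharge. Thus $g_e\ge bf_e$ on every edge entering $S$.

Let $F$ be the total $f$-flow on edges leaving $S$. Both flows have net value $r$ across the cut, so
$$r<aF-b(F-r).$$
That is, $(a-b)F>(1-b)r>0$. The edges on which a simple path leaves $S$ are vertex-disjoint, so there are at most $k$ of them. Hence $F\le kr$, and (2) follows.

*Sufficiency.* Inequality (2) says that $ka-(k-1)b>1$. We can therefore choose a surcharge $(\psi,y)$ for which
$$x=\frac{1+(k-1)y}{k}<a.$$
Note that $x>y$. By Lemma 2.5(c) there is a relief $(\varphi,x)$. Put
$$T=\varphi(1)+\psi(1)=\varphi^*(x)+\psi^*(y).$$

Take a path $s=v_1,w_1,\dots,v_k,w_k=t$. Give each edge $(v_i,w_i)$ the function $\varphi$ and each edge $(w_i,v_{i+1})$ the function $\psi$. For $1\le i<k$, add bypasses $(s,v_{i+1})$ and $(w_{k-i},t)$ with constant latency $iT$. Let $r=1$.

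Let $f$ send everything along the path. Let $g$ put $x$ on each $\varphi$-edge, $y$ on each $\psi$-edge, and $x-y$ on each bypass. This conserves flow and has value $x+(k-1)(x-y)=1$. Define
$$d(v_i)=d^*(v_i)=(i-1)T,\qquad d(w_i)=(i-1)T+\varphi(1),\qquad d^*(w_i)=d(w_i)-1.$$
Every edge is tight for $(f,\ell,d)$ and for $(g,\ell^*,d^*)$. So $f$ is a Nash flow, $g$ is a minimum-latency flow, and $C^*=C-1$. ∎

**Corollary 3.2** *For latency functions in $\mathcal L_p$, the least number of vertices of a single-commodity instance in which marginal cost taxes help is 14 for $p=2$, 8 for $p=3$, 6 for $4\le p\le7$, and 4 for $p\ge8$.*

*Proof:* If $\ell(u)=\sum_qc_qu^q$, then
$$\ell^*(x)-\ell(1)=\sum_{q\ge1}c_q\big((q+1)x^q-1\big).$$
The $q$th bracket changes sign at $x=(q+1)^{-1/q}$, which increases with $q$. Hence $a=(p+1)^{-1/p}$ and $b=1/2$. With $k=\lfloor n/2\rfloor$, condition (2) becomes
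$$(p+1)\Big(\frac{k+1}{2k}\Big)^p<1.$$
It fails for $k=1$. By its form (2), once it holds it continues to hold for larger $p$ or $k$. The following values of the left-hand side now give the result.

| $(p,k)$ | $(2,6)$ | $(2,7)$ | $(3,3)$ | $(3,4)$ | $(4,3)$ | $(7,2)$ | $(8,2)$ |
|---|---|---|---|---|---|---|---|
| value | $\frac{49}{48}$ | $\frac{48}{49}$ | $\frac{32}{27}$ | $\frac{125}{128}$ | $\frac{80}{81}$ | $\frac{2187}{2048}$ | $\frac{59049}{65536}$ |

∎

In particular, Braess's four-vertex network cannot show the effect with such polynomials of degree below 8.

## 3.2 The Families for Which the Taxes Never Help

By Theorem 3.1, the taxes never help in single-commodity instances exactly when $a\le b$. This condition forces a functional equation, which the next lemma solves.

**Lemma 3.3** (cf. [8]) *Let $h>0$, and let $p$ be the unique real number with $\int_0^he^{p\zeta}d\zeta=1$. Suppose that $F:\mathbb R\to[0,\infty)$ is continuous and that $F(\xi)=\int_0^hF(\xi+\zeta)\,d\zeta$ for all $\xi$. Then $F(\xi)=Ae^{p\xi}$ for some $A\ge0$.*

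*Proof:* Put $A=\inf_\xi e^{-p\xi}F(\xi)$ and $H(\xi)=e^{-p\xi}F(\xi)-A$. Then $H$ is continuous and nonnegative, has infimum 0, and satisfies
$$H(\xi)=\int_0^he^{p\zeta}H(\xi+\zeta)\,d\zeta.$$
Define
$$I(\xi)=\int_0^he^{p\zeta}\Big(\int_\xi^{\xi+\zeta}H\Big)d\zeta .$$
Its derivative is $\int_0^he^{p\zeta}\big(H(\xi+\zeta)-H(\xi)\big)d\zeta=0$, so $I$ is constant. Also
$$0\le I(\xi)\le\int_\xi^{\xi+h}H\le e^{|p|h}H(\xi).$$
Since $\inf H=0$, the constant is 0. As $H$ is continuous and nonnegative, it vanishes identically. ∎

**Theorem 3.4** *Let $\mathcal L$ be a family. Marginal cost taxes help in no single-commodity instance with latency functions in $\mathcal L$ if and only if $\mathcal L=\{Au^p+D:A,D\ge0\}$ for some real $p>0$.*

*Proof:* The "if" direction is [4, Remark 3.3]. It also follows from Theorem 3.1, because this family has $a=b=(p+1)^{-1/p}$.

Conversely, suppose that the taxes never help. Then $0<a\le b<1$. Fix $\ell\in\mathcal L$ and $z>0$. Lemma 2.5(a) gives $\ell^*(xz)\ge\ell(z)$ for $a<x<1$, and Lemma 2.5(b) gives $\ell^*(xz)\le\ell(z)$ for $0\le x<a$. By continuity, $\ell^*(az)=\ell(z)$. Equivalently,
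$$u\ell'(u)=\ell(u/a)-\ell(u)\qquad\text{for all }u>0.$$

Let $F(\xi)=e^\xi\ell'(e^\xi)$, which is the derivative of $\ell(e^\xi)$. The last equation shows that $F$ satisfies the hypotheses of Lemma 3.3 with $h=\ln(1/a)$. Hence $\ell'(u)$ is a nonnegative multiple of $u^{p-1}$, where $p$ depends only on $a$.

Some member of $\mathcal L$ is nonconstant, and its continuity at 0 forces $p>0$. Thus every member has the form $Au^p+D$. By Definition 2.1, all such functions are members. ∎

# 4 How Large Can the Benefit Be?

For a family $\mathcal L$, define
$$\beta(\mathcal L)=1+\sup\ \frac{x-y}{(1-y)\,\varphi^*(x)+(1-x)\,\psi^*(y)}. \tag{3}$$
The supremum is over all reliefs $(\varphi,x)$ and surcharges $(\psi,y)$ with $y<x$, and is 0 if there is no such pair. The denominator is positive because $\psi^*(y)\ge1$.

**Theorem 4.1** *For every family $\mathcal L$, the supremum of the benefit of marginal cost taxes equals $\beta(\mathcal L)$ over each of the following sets of instances with latency functions in $\mathcal L$:*

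(a) *all instances, with any number of commodities;*

(b) *two-commodity instances with three vertices;*

(c) *single-commodity instances.*

One consequence is that the negative result of [4] for $\{Au^p+D\}$ holds for the total cost of multicommodity networks, since $\beta=1$ for this family.

## 4.1 The Upper Bound

**Lemma 4.2** *Every instance with latency functions in $\mathcal L$ has benefit at most $\beta(\mathcal L)$.*

*Proof:* We may assume that $\gamma=\beta(\mathcal L)-1$ is finite. Every relief $(\varphi,x)$ and surcharge $(\psi,y)$ satisfy
$$x-y\le\gamma\big[(1-y)\varphi^*(x)+(1-x)\psi^*(y)\big],$$
trivially so when $x\le y$. This rearranges to
$$\frac{x-\gamma\varphi^*(x)}{1-x}\le\frac{y+\gamma\psi^*(y)}{1-y}.$$
Let $\nu$ be the infimum of the right-hand side over all surcharges. It is finite, and $\nu\ge\gamma$ because $\psi^*(y)\ge1$. All reliefs and surcharges then satisfy
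$$\gamma\varphi^*(x)\ge x-\nu(1-x),\qquad \gamma\psi^*(y)\ge\nu(1-y)-y. \tag{4}$$

For an edge $e$, put $\delta_e=\ell_e^*(g_e)-\ell_e(f_e)$. We claim that
$$\gamma f_e\,\ell_e^*(g_e)\ge\delta_e\big(\nu(f_e-g_e)-g_e\big). \tag{5}$$
This is clear if $\delta_e=0$. If $g_e\ge f_e$, then $\delta_e\ge0$ and the right-hand side is nonpositive. In the remaining case, divide (5) by $f_e|\delta_e|$. The result is (4) for the relief or surcharge supplied by Lemma 2.5.

Expanding shows that (5) is equivalent to
$$(1+\gamma)g_e\ell_e^*(g_e)-f_e\ell_e(f_e)\ \ge\ (\nu+1)(g_e-f_e)\ell_e(f_e)+(\nu-\gamma)(f_e-g_e)\ell_e^*(g_e).$$
Sum over the edges. Both sums on the right are nonnegative, by Proposition 2.2(b) applied to $f$ under $\ell$ and to $g$ under $\ell^*$. Therefore $(1+\gamma)C^*\ge C$. ∎

## 4.2 A Matching Example with Two Commodities

Fix a relief $(\varphi,x)$ and a surcharge $(\psi,y)$ with $y<x$. Take vertices $s_1,s_2,t$ and three edges:

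- $(s_1,t)$, with latency function $\varphi(u/(1-y))$;
- $(s_2,s_1)$, with latency function $\psi(u/(1-x))$;
- $(s_2,t)$, with constant latency $\varphi(1)+\psi(1)=\varphi^*(x)+\psi^*(y)$.

The first commodity sends $x-y$ units from $s_1$ to $t$. The second sends $1-x$ units from $s_2$ to $t$.

If the whole second commodity passes through $s_1$, the first two edges have latencies $\varphi(1)$ and $\psi(1)$. This is a Nash flow. If only a fraction $y$ of it passes through $s_1$, these edges carry $x(1-y)$ and $y(1-x)$, and their marginal costs are $\varphi^*(x)$ and $\psi^*(y)$. This is a minimum-latency flow. Hence
$$C^*=(1-y)\varphi^*(x)+(1-x)\psi^*(y),\qquad C-C^*=x-y,$$
and the benefit is 1 plus the fraction in (3).

## 4.3 A Matching Example with One Commodity

In the triangle, one commodity receives the whole gain. With a single commodity, the gain must be shared equally. The next construction does this by interleaving several long paths and letting the bypasses move traffic among them.

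**Lemma 4.3** *Let $(\varphi,x)$ be a relief and $(\psi,y)$ a surcharge of $\mathcal L$, with $y<x$ both rational. There are single-commodity instances with latency functions in $\mathcal L$ whose benefits tend to 1 plus the fraction in (3).*

*Proof:* Choose positive integers $K<m$ with $K/m=(x-y)/(1-y)$, and put
$$T=\frac{m\varphi(1)+(m-K)\psi(1)}{K},\qquad M=m\psi(1).$$
By Definition 2.4,
$$T-1=\frac{m\varphi^*(x)+(m-K)\psi^*(y)}{K}=\frac{(1-y)\varphi^*(x)+(1-x)\psi^*(y)}{x-y}. \tag{6}$$

*The graph.* Fix $N\ge m$. The vertices are $s,t,v_1,\dots,v_N,w_1,\dots,w_N$. In the following list, $w_i$ means $s$ when $i\le0$, and $v_i$ means $t$ when $i>N$.

- *Relief edges* are $(v_i,w_i)$ for $1\le i\le N$.
- *Surcharge edges* are $(w_i,v_{i+K})$ for $1-K\le i\le N$.
- *Bypasses* are $(w_i,v_{i+m})$ for $1-m\le i\le N$.

The graph is acyclic, and no edge joins $s$ to $t$. The traffic rate is $K$.

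*The labels.* Define $d$ and $\Delta$ by the following table, in which $1\le i\le N$, and put $d^*=d-\Delta$.

| | $s$ | $v_i$ | $w_i$ | $t$ |
|---|---|---|---|---|
| $d$ | $0$ | $M+iT$ | $M+iT+m\varphi(1)$ | $2M+NT+m\varphi(1)$ |
| $\Delta$ | $0$ | $i-m$ | $i$ | $N-m$ |

For a surcharge edge or bypass $e=(w,v)$, let $\mu_e=d(v)-d(w)$ and $\lambda_e=\Delta(w)-\Delta(v)$. Then $d^*(v)-d^*(w)=\mu_e+\lambda_e$. We claim that
$$\lambda_e\ge0\qquad\text{and}\qquad\mu_e\ge\lambda_e\psi(1). \tag{7}$$
There are three cases.

- If $e$ is incident to $s$ or $t$, then $0\le\lambda_e\le m$ and $\mu_e\ge M$.
- Any other surcharge edge has $\lambda_e=m-K$ and $\mu_e=KT-m\varphi(1)=(m-K)\psi(1)$.
- Any other bypass has $\lambda_e=0$ and $\mu_e=m(T-\varphi(1))\ge0$.

*The latency functions and flows.* These are as follows. By (7), all the latency functions belong to $\mathcal L$.

| Edge | $\ell_e(u)$ | $f_e$ | $g_e$ | $\ell_e(f_e)$ | $\ell_e^*(g_e)$ |
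|---|---|---|---|---|---|
| relief | $m\varphi(u)$ | $1$ | $x$ | $m\varphi(1)$ | $m\varphi(1)-m$ |
| surcharge | $\lambda_e\psi(u)+\mu_e-\lambda_e\psi(1)$ | $1$ | $y$ | $\mu_e$ | $\mu_e+\lambda_e$ |
| bypass | $\mu_e+\lambda_e$ | $0$ | $x-y$ | $\mu_e+\lambda_e$ | $\mu_e+\lambda_e$ |

Each $v_i$ is entered by one surcharge edge and one bypass, and is left by one relief edge. The reverse holds at each $w_i$. So both $f$ and $g$ conserve flow. The source is left by $K$ surcharge edges and $m$ bypasses. Thus $f$ has value $K$, and $g$ has value $Ky+m(x-y)=K$.

The last two columns show that $(f,\ell,d)$ and $(g,\ell^*,d^*)$ satisfy the conditions of Proposition 2.2(c). The benefit is therefore
$$\frac{d(t)}{d^*(t)}=\frac{NT+O(1)}{N(T-1)+O(1)}.$$
As $N\to\infty$ this tends to $1+1/(T-1)$, and (6) finishes the proof. ∎

*Proof of Theorem 4.1:* Lemma 4.2 gives the upper bound in all three cases. Instances with constant latency functions have benefit 1, which settles the case $\beta(\mathcal L)=1$. Otherwise, Section 4.2 gives the lower bound for (b), and hence for (a).

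For (c), take any pair in (3). Replace $x$ and $y$ by nearby rationals $x'$ and $y'$, divide $\varphi$ by $\varphi(1)-\varphi^*(x')$, and divide $\psi$ by $\psi^*(y')-\psi(1)$. This gives a new relief and a new surcharge. By continuity, the fraction in (3) changes arbitrarily little. Now apply Lemma 4.3. ∎

## 4.4 Polynomial Latency Functions

Define
$$\kappa=\max_{q\in\{1,2,\dots\},\ 0<y\le1}\ (1-y)\Big(1-\frac1{(q+1)y^q}\Big).$$
Finding this maximum is a finite calculation. For $y\ge0.9$ the expression is at most $0.1$. For $y<0.9$ it decreases in $q$ from $q=8$ onward. For $q=1,\dots,8$ it is concave in $y$, and its maxima, to three decimals, are
$$.086,\ .102,\ .104,\ .102,\ .099,\ .096,\ .092,\ .089.$$
Thus $\kappa=0.1041\ldots$, attained at $q=3$ and the positive root of $4y^4+2y=3$.

**Theorem 4.4** *As $p\to\infty$,*
$$\beta(\mathcal L_p)=\Big(\frac\kappa2+o(1)\Big)\frac p{\ln p}.$$

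*Proof:* For a nonzero $\ell\in\mathcal L_p$, the ratio $\ell^*(x)/\ell(1)$ is a weighted average of the numbers $(q+1)x^q$ with $0\le q\le p$.

Consider a pair in (3). The ratio $\psi^*(y)/\psi(1)$ exceeds 1, so it is at most $(q+1)y^q$ for some $q\ge1$. Hence
$$\frac1{\psi^*(y)}=1-\frac{\psi(1)}{\psi^*(y)}\le\frac\kappa{1-y}.$$

The sequence $(q+1)x^q$ is log-concave in $q$, so its minimum over $0\le q\le p$ is $\min\{1,(p+1)x^p\}$. Since $\varphi^*(x)/\varphi(1)<1$, this ratio is at least $(p+1)x^p$. As $\varphi(1)\ge1$, we get $\varphi^*(x)\ge(p+1)x^p$.

Using also $x-y\le1-y$, we see that the fraction in (3) is at most
$$\Big((p+1)x^p+\frac{1-x}\kappa\Big)^{-1}.$$
Fix $\epsilon\in(0,1)$. If $x\ge p^{-(2-\epsilon)/p}$, then $(p+1)x^p\ge p^{\epsilon-1}$, which exceeds $2\ln p/(\kappa p)$ for large $p$. Otherwise $1-x\ge(2-\epsilon-o(1))\ln p/p$. Letting $\epsilon\to0$ proves the upper bound.

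For the lower bound, fix $q$ and $y$ attaining $\kappa$. A multiple $\psi$ of $u^q$ is a surcharge with load $y$, and $\psi^*(y)=(1-y)/\kappa$. Put $x=p^{-2/p}$, so that $(p+1)x^p=(p+1)/p^2$. For large $p$, a multiple $\varphi$ of $u^p$ is a relief with load $x>y$ and $\varphi^*(x)=O(1/p)$. Since $1-x\sim2\ln p/p$, the fraction in (3) is asymptotic to $\kappa p/(2\ln p)$. ∎

Arbitrary taxes reduce the cost by a factor of $O(p/\log p)$ for this family [4, Corollary 4.4]. Marginal cost taxes alone thus come within a constant factor of that bound.

**Remark 4.5** At fixed loads, the fraction in (3) is largest when $\varphi^*(x)/\varphi(1)$ is smallest and $\psi^*(y)/\psi(1)$ is largest. Monomials attain both extremes, so $\beta(\mathcal L_p)$ reduces to finitely many two-variable maximizations. Solving these numerically gives the values in Table 1. For low degrees, then, the conclusion of [4] fails only narrowly.

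# 5 Can Marginal Cost Taxes Match Arbitrary Taxes?

Call a family *steep* if, for all $x\in(0,1)$ and $\epsilon>0$, some member satisfies $\ell(x)<\epsilon\,\ell(1)$. The polynomials of unbounded degree with nonnegative coefficients are steep, as are the exponentials $Ae^{Bu}+D$.

The *price of anarchy* of a family is the supremum of the ratio of $C$ to the minimum total latency. It equals the supremum of $1/(x\ell(x)+1-x)$ over $x\in[0,1]$ and members with $\ell(1)=1$ [14]; see also [6]. A family is therefore steep exactly when its price of anarchy is infinite.

**Lemma 5.1** *Let $\mathcal L$ be steep and let $0<\epsilon<1$.*

(a) *There is a surcharge $(\psi,y)$ with $y>1-\epsilon$ and $\psi(1)\le\epsilon$.*

(b) *For each $x\in(0,1)$ there is a relief $(\varphi,x)$ with $\varphi^*(x)\le\epsilon$.*

(c) *Every relief $(\varphi,x)$ satisfies $\varphi(1+\theta)\ge\dfrac{\theta}{(1+\theta)(1-x)}$ for all $\theta>0$.*

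*Proof:* All three parts use (1).

(a) If $\ell(x)<\ell(1)/2$, then
$$\ell(1)=x\ell(x)+\int_x^1\ell^*\le\tfrac12\ell(1)+(1-x)\ell^*(1).$$
Taking $x$ close to 1 gives a member with $\ell^*(1)>(1+1/\epsilon)\ell(1)$. By continuity, $\ell^*(y)>(1+1/\epsilon)\ell(1)$ for some $y\in(1-\epsilon,1)$. Take $\psi=\ell/(\ell^*(y)-\ell(1))$.

(b) With $x'=(1+x)/2$ we have $(x'-x)\ell^*(x)\le x'\ell(x')$. By steepness at $x'$, the ratio $\ell^*(x)/\ell(1)$ can be made arbitrarily small. Take $\varphi=\ell/(\ell(1)-\ell^*(x))$.

(c) We have $\varphi(1)=\int_0^1\varphi^*\le\varphi^*(x)+(1-x)\varphi^*(1)$, so $\varphi^*(1)\ge1/(1-x)$. Also $(1+\theta)\varphi(1+\theta)\ge\theta\varphi^*(1)$. ∎

**Theorem 5.2** *Let $\mathcal L$ be a steep family, $n\ge4$, and $\rho<\lfloor n/2\rfloor$. There is an $n$-vertex single-commodity instance with latency functions in $\mathcal L$ in which:*

(a) *marginal cost taxes have benefit greater than $\rho$; and*

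(b) *no removal of edges lowers the cost of the untaxed Nash flow.*

No nonnegative taxes reduce the cost of an $n$-vertex single-commodity instance by a factor greater than $\lfloor n/2\rfloor$ [4, Theorem 4.5], so the theorem is tight.

*Proof:* Put $k=\lfloor n/2\rfloor-1$. We use the $k$th Braess graph [15], with an isolated vertex added if $n$ is odd. It consists of the paths $P_i=(s,v_i,w_i,t)$ for $1\le i\le k$, together with $k+1$ bypasses: $(v_1,t)$, then $(v_i,w_{i-1})$ for $2\le i\le k$, and finally $(s,w_k)$. Each bypass lies on exactly one $s$-$t$ path. Call these paths $Q_1,\dots,Q_{k+1}$. The $P_i$ and $Q_i$ are the only $s$-$t$ paths. The traffic rate is $k$.

Let $0<\epsilon\le1/(8k)$. Take $(\psi,y)$ from Lemma 5.1(a), and put
$$x=\frac{k+y}{k+1},\qquad z=x-y.$$
Take $(\varphi,x)$ from Lemma 5.1(b). Since $0<z<\epsilon$, we have $4kz\le1/2\le x$. Hence
$$\eta=\varphi^*(4kz)-\varphi(0)$$
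lies in $[0,\epsilon]$. Put $T=\varphi(1)+(1+\eta)\psi(1)$, and assign the following members of $\mathcal L$.

- Edge $(s,v_i)$ gets $(k+1-i)\varphi$, and edge $(w_i,t)$ gets $i\varphi$.
- Edge $(v_i,w_i)$ gets $(1+\eta)\psi$.
- Each bypass gets $\chi(u)=\varphi(4ku)+T-\varphi(0)$.

Note that $\chi(0)=T$ and $\chi^*(z)=T+\eta$.

*Part (a).* Let $f$ send one unit along each $P_i$. Every $s$-$t$ path then has latency $c=k\varphi(1)+T$, so $f$ is a Nash flow.

Let $g$ send $y$ along each $P_i$ and $z$ along each $Q_i$. Its value is $ky+(k+1)z=k$, and it puts $x$ on every edge $(s,v_i)$ and $(w_i,t)$. Each $Q_i$ has marginal cost $c^*=k\varphi^*(x)+T+\eta$. Each $P_i$ has marginal cost
$$(k+1)\varphi^*(x)+(1+\eta)\psi^*(y)=k\varphi^*(x)+\varphi(1)-1+(1+\eta)(\psi(1)+1)=c^*.$$
So $g$ is a minimum-latency flow. As $\epsilon\to0$, we have $c\to k+1$ and $c^*\to1$. This proves (a) for small $\epsilon$.

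*Part (b).* Let $H$ be a subgraph containing an $s$-$t$ path. If $H$ contains every $P_i$, then $f$ remains a Nash flow and the cost is unchanged.

Suppose instead that $H$ lacks an edge of $P_i$. Every $s$-$t$ path of $H$ then uses one of the $k+1$ bypasses or one of the $k-1$ edges $(s,v_j)$ with $j\ne i$. We have
$$(k+1)\cdot\frac1{2k}+(k-1)\Big(1+\frac1{2k}\Big)=k.$$
So a Nash flow of $H$ puts at least $\frac1{2k}$ on some bypass, or at least $1+\frac1{2k}$ on some edge $(s,v_j)$. Since $\chi(\frac1{2k})\ge\varphi(2)$, in both cases a used edge has latency at least $\varphi(1+\frac1{2k})$. By Lemma 5.1(c) and the bound $1-x<\epsilon/(k+1)$,
$$\varphi\Big(1+\frac1{2k}\Big)\ge\frac1{(2k+1)(1-x)}\ge\frac1{2\epsilon}.$$
All users of $H$ experience the same latency, which is therefore at least $1/(2\epsilon)$. This exceeds $c$ for small $\epsilon$. ∎

**Remark 5.3** The queueing delays $A/(B-u)+D$ are finite only for $u<B$, so they do not form a family in our sense. The construction for part (a) nevertheless applies to them. The functions $1/(B-u)$ with $B$ slightly above 1 witness steepness, and the flows $f$ and $g$ evaluate $\varphi$ and $\psi$ only on $[0,1]$.

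# 6 Directions for Further Research

Three questions remain open.

- **(Q1)** What replaces Theorem 3.4 when $u\ell(u)$ is not convex? A Nash flow for $\ell^*$ then need not minimize the total latency, so our certificates do not apply.
- **(Q2)** For a given family, what is the supremum of the benefit over $n$-vertex single-commodity networks? We have determined when it exceeds 1, its limit as $n\to\infty$, and its value for steep families.
- **(Q3)** For a family with finite price of anarchy, can $\beta(\mathcal L)$ be approached in networks that no edge removal improves?
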